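# How Much Acceleration Survives Lock-Free Reads?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous accelerated methods are often analyzed as if workers read the parameter atomically. We study what happens when each of $m$ coordinate blocks is read with its own delay and each read returns a full gradient. The delay vectors are i.i.d. across reads, and their entries share one law with maximum at most $\tau$ and mean at most $\bar\tau\in[1,\tau]$. The objective is smooth and strongly convex, with condition number $\kappa\ge256$ and unrestricted dimension. We prove that the worst-case expected number of reads needed to reduce the mean squared distance to the optimum by a factor $\epsilon\le10^{-6}$ is

$$\Theta\left(\frac{\bar\tau\chi\log(1/\epsilon)}{\log(1+\sqrt{\chi/\kappa})}\right),\qquad \chi=\min\Big\{m,\frac{\tau}{\bar\tau},\frac{\kappa}{\epsilon}\Big\}.$$

The lower bound holds for all randomized algorithms, even those that observe every delay. Thus (i) for $\chi\le\kappa$, giving up atomicity costs a factor $\Theta(\sqrt\chi)$; (ii) for $\chi\ge\kappa$, a method without momentum is optimal. For independent uniform delays and fixed $m\le\kappa$, we show that the complexity is $\Theta(\tau^{m/(m+1)}\sqrt\kappa\log(1/\epsilon))$. In that setting, a square root speedup on dense problems is possible only when $m=1$.

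## 1 Introduction

Asynchronous parallelization is a standard way to scale gradient methods for the problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where $F$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. [Meng *et al.*, 2016] combined asynchrony with variance reduction, sampling among $m$ coordinate blocks, and Nesterov's acceleration. For independent delays bounded by $\tau$ and sufficiently sparse data, their analysis of the resulting algorithm, AASGD, uses stages of $\mathcal O(m\sqrt{\tau\kappa})$ updates. With $\tau$ proportional to the number $P$ of workers, this is a $\sqrt P$ speedup.

In that analysis a worker obtains a whole past iterate $x_{k-\tau_k}$. However, the momentum step of AASGD can change every block in every iteration, although the gradient involves only one block. Two ways of reading should therefore be distinguished:

(1) *Atomic reads*: all blocks come from the same iterate.

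(2) *Lock-free reads*: each block has its own delay, as when blocks are stored or cached separately. The assembled vector may never have been an iterate.

We ask how far guarantees of this kind extend to lock-free reads on dense data, for any algorithm whatsoever. Throughout, $\kappa\ge256$, $\epsilon\le10^{-6}$, and the dimension is unrestricted.

First, we determine the minimax number of full-gradient reads up to absolute constants. For i.i.d. delay vectors whose entries share a law with maximum at most $\tau$ and mean at most $\bar\tau\in[1,\tau]$, it is as follows, where $\chi=\min\{m,\tau/\bar\tau,\kappa/\epsilon\}$.

| Regime | Complexity | Optimal method |
|---|---|---|
| $\chi<\kappa$ | $\bar\tau\sqrt{\chi\kappa}\log(1/\epsilon)$ | accelerated proximal steps |
| $\kappa\le\chi<\kappa/\epsilon$ | $\bar\tau\chi\log(1/\epsilon)/\log(2\chi/\kappa)$ | restarted averaged gradient descent |
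| $\chi=\kappa/\epsilon$ | $\bar\tau\kappa/\epsilon$ | averaged gradient descent |

In particular, a bound on the mean delay alone permits neither acceleration nor a uniform linear rate. With atomic reads it permits both.

Second, we treat independent uniform delays. For fixed $m\le\kappa$ and $\tau\propto P$, the best speedup is $\Theta(P^{1/(m+1)})$. Once $m\ge\log_2(\tau+1)$, it is bounded by a constant.

Section 2 gives the model and earlier results. Section 3 describes the algorithms, and Section 4 proves the upper and lower bounds. Section 5 treats specific delay laws, and Section 6 concludes.

## 2 Backgrounds

### 2.1 Atomic and Lock-Free Reads

The coordinates are partitioned into blocks $C_1,\dots,C_m$. Initially $x_k=0$ for all $k\le0$. At step $k\ge1$ the master publishes a vector $x_k$, and a worker reads

$$(\hat x_k)_{C_j}=(x_{k-\tau_{k,j}})_{C_j},\qquad j=1,\dots,m,$$

where the delays $\tau_{k,j}$ are nonnegative integers. The master then receives $F(\hat x_k)$, $\nabla F(\hat x_k)$ and the delays. This is the classical block-delay model [Bertsekas and Tsitsiklis, 1989], and $m=1$ is the atomic case. Workers evaluate exactly the vector they read.

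An algorithm chooses its published vectors, its stopping time and its output $\bar x$ by arbitrary measurable randomized rules. We call it *$\epsilon$-accurate* if $\mathbb E\|\bar x-x^*\|^2\le\epsilon\|x^*\|^2$ for every dimension, partition and admissible $F$ with minimizer $x^*$. Its *cost* is its worst-case expected number of reads.

Our lower bounds also cover mini-batch, variance-reduced and partial gradients, by taking $f_i=F$ in (1). A synchronization barrier is modeled by publishing one vector $\tau+1$ times.

### 2.2 Existing Convergence Analysis

For atomic reads with fixed delay $\tau$, [Arjevani *et al.*, 2020] proved the tight bound $\Theta(\tau\sqrt\kappa\log(1/\epsilon))$ for linear-span methods. [Woodworth *et al.*, 2018] gave related lower bounds for randomized algorithms. [Gürbüzbalaban *et al.*, 2026] obtained near-optimal acceleration while updating at every step. For variable delays, the maximum can be replaced by the average or by the number of workers [Cohen *et al.*, 2021; Koloskova *et al.*, 2022; Mishchenko *et al.*, 2022]. [Attia *et al.*, 2024] extended this to accelerated methods and delay quantiles by discarding stale gradients. The $m=1$ rate in our table is thus already known.

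For lock-free methods, guarantees are available under suitable bounds on delay and sparsity [Recht *et al.*, 2011; Liu and Wright, 2015; Mania *et al.*, 2017], including accelerated ones [Hannah *et al.*, 2019; Zhou *et al.*, 2021]. [Cheung *et al.*, 2021] proved a tight limit on the parallelism of one algorithm, stochastic coordinate descent. We know of no earlier lower bound that separates lock-free from atomic reads for all algorithms.

In our model with $\chi\le\kappa$, fixed delays give a lower bound of order $\bar\tau\sqrt\kappa\log(1/\epsilon)$. Waiting for fully fresh reads gives an upper bound that is $\chi$ times larger. We improve both by a factor $\sqrt\chi$.

Our lower bound starts from the chain of [Nesterov, 2004], with random hidden directions as in [Woodworth and Srebro, 2016]. The idea of concealing a function behind a convex *wall* comes from [Bubeck *et al.*, 2019]. The new ingredient is a smooth, scale-invariant wall on each link, which stays closed while a prescribed fraction of the blocks is stale.

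Our upper bound uses accelerated proximal steps [Lin *et al.*, 2015], debiased proximal estimates [Rhee and Glynn, 2015; Asi *et al.*, 2021], and acceleration under relative noise [Vaswani *et al.*, 2019]. Its inner analysis uses the shifted-point inequality of [Devolder *et al.*, 2014] and compares with past iterates as in [Shamir and Zhang, 2013].

## 3 Lock-Free Accelerated Gradient Descent

Set

$$h=\min\{\tau,\lceil2m\bar\tau\rceil\},\qquad \eta=\frac1{36L\bar\tau}.$$

**Worker:** Read $\hat x_k$ and send $\nabla F(\hat x_k)$, together with a bit $I_k$ that equals 1 exactly when all $m$ delays are at most $h$. If $\tau\le2m\bar\tau$, this bit is always 1 and no timing information is needed.

**Master:** Run Algorithm 1 repeatedly. When $\chi<\kappa$, do so inside Algorithm 2.

**Algorithm 1** Round$(w,c,\lambda,K)$

> Publish $w$ for $h$ reads and ignore the answers. Restart the index and set $x_0=w$.
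>
> **for** $k=0,\dots,K-1$ **do**
>
> (1) Publish $x_k$, and receive $\nabla F(\hat x_k)$ and $I_k$.
>
> (2) Set $u_k=\nabla F(\hat x_k)+\lambda(x_k-c)$ and $x_{k+1}=x_k-\eta I_ku_k$.
>
> **end for**
>
> Return $\frac1K\sum_{k<K}x_k$.

**Algorithm 2** One accelerated stage from $\tilde x$

> Set $\lambda=L/\chi$, $K=\lceil2304\bar\tau\chi\rceil$, $R=\lceil64\sqrt{\kappa/\chi}\rceil$ and $y_0=z_0=\tilde x$.
>
> **for** $t=1,\dots,R$ **do**
>
> (1) Set $c_t=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}z_{t-1}$.
>
> (2) Draw an independent $J\ge1$ with $\Pr(J\ge i)=2^{1-i}$.
>
> (3) Set $w_0=c_t$ and $w_i=\text{Round}(w_{i-1},c_t,\lambda,K)$ for $i=1,\dots,J$.
>
> (4) Set $G_t=\lambda\sum_{i=1}^J2^{i-1}(w_{i-1}-w_i)$.
>
> (5) Set $y_t=c_t-\frac1{16\lambda}G_t$ and $z_t=z_{t-1}-\frac t{512\lambda}G_t$.
>
> **end for**
>
> Return $y_R$.

## 4 Convergence Analysis

We use the following assumptions. Norms are Euclidean, and $\log$ is the natural logarithm.

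**Assumption 1 (Smoothness):** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Convexity):** $F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge256$.

**Assumption 3 (Independent Reads):** The vectors $(\tau_{k,1},\dots,\tau_{k,m})$ are i.i.d. over $k$ and independent of the algorithm's random choices. Their entries have a common marginal law $(p_i)_{i\ge0}$. Entries of the same vector may be dependent.

**Assumption 4 (Bounded Delay):** $\tau_{k,j}\le\tau$ and $\mathbb E\tau_{k,j}\le\bar\tau$, where $\tau$ is an integer and $1\le\bar\tau\le\tau$.

For $0<\epsilon\le10^{-6}$, write

$$\chi=\min\Big\{m,\frac\tau{\bar\tau},\frac\kappa\epsilon\Big\},\qquad \mathcal N=\frac{\bar\tau\chi\log(1/\epsilon)}{\log(1+\sqrt{\chi/\kappa})}.$$

The first theorem shows that progress within a round depends on the delays only through their mean.

**Theorem 4.1** *Under Assumptions 1–4, let $0\le\lambda\le L$, and let $x_c$ minimize $F(x)+\frac\lambda2\|x-c\|^2$. The output $w^+$ of Algorithm 1 satisfies*

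$$\mathbb E\|w^+-x_c\|^2\le\frac{288L\bar\tau}{(\mu+\lambda)K}\|w-x_c\|^2.$$

**Proof:** Let $\phi$ be $F+\frac\lambda2\|\cdot-c\|^2$ minus its minimum value, and let $e_k=I_k\|\hat x_k-x_k\|^2$. Convexity and smoothness of $F$ at $\hat x_k$, with convexity of the quadratic term, give for every $y$

$$\langle u_k,x_k-y\rangle\ge\phi(x_k)-\phi(y)-\tfrac L2\|\hat x_k-x_k\|^2.$$

Since $\phi$ is nonnegative and $2L$-smooth, we also have $\|u_k\|^2\le8L\phi(x_k)+2L^2\|\hat x_k-x_k\|^2$. Using $8L\eta\le1$, we obtain

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\eta I_k\phi(x_k)+2\eta\phi(y)+2\eta Le_k.\tag{2}$$

Define the finite quantities

$$S=\sum_{k<K}\mathbb Ee_k,\qquad \Phi=\sum_{k<K}\mathbb E\phi(x_k),\qquad V=\|w-x_c\|^2+2\eta LS.$$

The bit $I_k$ is independent of $x_k$. Moreover $\Pr(I_k=1)\ge\frac12$, either because $h=\tau$ or by Markov's inequality and a union bound. Summing (2) with $y=x_c$ gives

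$$\mathbb E\|x_k-x_c\|^2\le V\quad(k\le K),\qquad \eta\Phi\le2V.\tag{3}$$

Next we bound $S$. The delays of read $k$ are independent of the iterates so far, and all blocks have the same delay law. Hence

$$\mathbb Ee_k\le\sum_{i\le h}p_i\,\mathbb E\|x_k-x_{k-i}\|^2.$$

If $k<i\le h$, then $x_{k-i}=w$, and the expectation on the right is at most $4V$ by (3). If $k\ge i$, summing (2) with $y=x_{k-i}$ gives

$$\|x_k-x_{k-i}\|^2\le2\eta i\,\phi(x_{k-i})+2\eta L\sum_{l=k-i}^{k-1}e_l.$$

Summing over $k$ yields

$$S\le\sum_{i\le h}p_i\,i\,(4V+2\eta\Phi+2\eta LS)\le9\bar\tau V.$$

Since $18\eta L\bar\tau=\frac12$, it follows that $V\le2\|w-x_c\|^2$. Then (3) gives $\Phi\le144L\bar\tau\|w-x_c\|^2$. Jensen's inequality and the $(\mu+\lambda)$-strong convexity of $\phi$ finish the proof. □

**Corollary 4.2** *Under Assumptions 1–4 and for $\epsilon\le10^{-6}$, there is an $\epsilon$-accurate algorithm with cost $\mathcal O(\mathcal N)$. Its parameters depend only on $L,\mu,m,\tau,\bar\tau,\epsilon$.*

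**Proof:** Note that $\mathcal N\ge\bar\tau\chi$, because $1+\sqrt{\chi/\kappa}\le1/\epsilon$.

*Case $\chi=\kappa/\epsilon$.* Run one round from $w=0$ with $\lambda=0$ and $K=\lceil288\bar\tau\kappa/\epsilon\rceil$. The initial wait can be omitted, since all earlier vectors equal 0.

In the other two cases $h\le3\bar\tau\chi$. A round with $K=\lceil2304\bar\tau\chi\rceil$ therefore takes $\mathcal O(\bar\tau\chi)$ reads.

*Case $\kappa\le\chi<\kappa/\epsilon$.* Repeat such rounds with $\lambda=0$. Each multiplies the mean squared error by at most $\kappa/(8\chi)$. Thus $\lceil\log(1/\epsilon)/\log(8\chi/\kappa)\rceil$ rounds suffice.

*Case $\chi<\kappa$.* Here $\mu<\lambda=L/\chi\le L$. The Moreau envelope $M(c)=\min_x\{F(x)+\frac\lambda2\|x-c\|^2\}$ is convex and $\lambda$-smooth. It satisfies

$$\nabla M(c)=\lambda(c-x_c),\qquad M(c)-M(x^*)\ge\tfrac\mu4\|c-x^*\|^2.$$

Condition on the history before step $t$ of Algorithm 2. Put $c=c_t$, and imagine the rounds continued indefinitely. Theorem 4.1 gives $\mathbb E\|w_i-x_c\|^2\le8^{-i}\|c-x_c\|^2$. The term $\mathbb I_{[J\ge i]}\lambda2^{i-1}(w_{i-1}-w_i)$ therefore has root mean square at most $2^{2-i}\|\nabla M(c)\|$. Its mean is $\lambda\mathbb E(w_{i-1}-w_i)$. Summing over $i$, we get

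$$\mathbb EG_t=\nabla M(c_t),\qquad \mathbb E\|G_t\|^2\le16\|\nabla M(c_t)\|^2.$$

Let $\alpha_t=t/(512\lambda)$ and $\Gamma_t=\sum_{i\le t}\alpha_i=t(t+1)/(1024\lambda)$, so that $\Gamma_tc_t=\Gamma_{t-1}y_{t-1}+\alpha_tz_{t-1}$. Writing $g_t=\nabla M(c_t)$, we have

$$\begin{aligned}
\mathbb EM(y_t)&\le M(c_t)-\|g_t\|^2/(32\lambda),\\
\Gamma_tM(c_t)&\le\Gamma_{t-1}M(y_{t-1})+\alpha_tM(x^*)+\alpha_t\langle g_t,z_{t-1}-x^*\rangle,\\
\tfrac12\mathbb E\|z_t-x^*\|^2&\le\tfrac12\|z_{t-1}-x^*\|^2-\alpha_t\langle g_t,z_{t-1}-x^*\rangle+8\alpha_t^2\|g_t\|^2.
\end{aligned}$$

Because $8\alpha_t^2\le\Gamma_t/(32\lambda)$, the expectation of $\Gamma_t(M(y_t)-M(x^*))+\frac12\|z_t-x^*\|^2$ does not increase. Hence

$$\mathbb E\|y_R-x^*\|^2\le\frac{2048\lambda}{\mu R^2}\|\tilde x-x^*\|^2\le\tfrac12\|\tilde x-x^*\|^2.$$

Since $\mathbb EJ=2$, running $\lceil\log_2(1/\epsilon)\rceil$ stages costs $\mathcal O(\bar\tau\sqrt{\chi\kappa}\log(1/\epsilon))=\mathcal O(\mathcal N)$. □

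**Remark:** If $m\le\bar\tau$, one partial gradient per read suffices. Replace $u_k$ by $m$ times its restriction to an independent uniformly random block. This preserves the mean and multiplies the second moment by $m$. As $8Lm\eta\le1$, inequality (2) still holds in conditional expectation, which is all that the proof uses.

We now turn to lower bounds. For an integer $1\le s\le m$, define

$$W_s=\min\big\{k\ge1:\ \#\{j:\tau_{k,j}\ge k\}<s\big\}.$$

This is the first read in which fewer than $s$ blocks date from time 0 or earlier.

**Theorem 4.3** *Fix a delay law satisfying Assumptions 3–4. Let $\epsilon\le10^{-6}$, $\delta=s/m$ and $g>0$, and suppose that $\Pr(W_s\ge g)\ge\frac34$. Every algorithm that is $\epsilon$-accurate under Assumptions 1–2 has cost at least $gT/8$, where*

$$T=\left\lfloor\frac{\log(1/(200\epsilon))}{2\log(1+32/\sqrt{\delta\kappa})}\right\rfloor.$$

*This holds even if the algorithm knows the law and observes all delays.*

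**Proof:** Assume $T\ge1$, and set

$$q=\Big(1+\frac{32}{\sqrt{\delta\kappa}}\Big)^{-1},\quad \beta=\frac\delta4,\quad \nu=\sqrt{1+\frac{256}{\delta\kappa}},\quad \theta=\min\Big\{\sqrt{\frac\delta2},\frac\epsilon\kappa\Big\},\quad N=\Big\lceil\frac{gT}2\Big\rceil.$$

Then $q^{2T}\ge200\epsilon$ and $\beta\nu^2=\frac\delta4+\frac{64}\kappa\le\frac12$.

Write $x=(x^{(1)},\dots,x^{(2T)})$, where each *segment* $x^{(t)}\in\mathbb R^{mD}$ has $D$ coordinates in every block. Choose $D$ so that

$$mD\ge2\theta^{-2}\log(32TN).\tag{4}$$

Draw $v_1,\dots,v_{2T}$ independently and uniformly from $\{\pm(mD)^{-1/2}\}^{mD}$. Put $a_t=\langle v_t,x^{(t)}\rangle$ and $a_0=1$.

*Step 1: The hard function.* Define the walls

$$Q_t(y)=\tfrac12\|y\|^2-\tfrac12\big(\langle v_t,y\rangle-\theta\|y\|\big)_+^2.$$

For $0\le t<2T$, let $A_t=\frac\beta2(a_t-\nu a_{t+1})^2$. For $1\le t<2T$, let

$$B_t=Q_t(x^{(t)})+Q_{t+1}(x^{(t+1)}),\qquad \ell_t=\max_{0\le\sigma\le1}\Big\{\sigma B_t+\frac{1-\sigma^2}2A_t\Big\}.$$

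The objective is

$$F(x)=\frac L{32}\Big(\frac{A_0}2+\sum_{t=1}^{2T-1}\ell_t\Big)+\frac\mu2\|x\|^2.$$

We check Assumptions 1–2. All these functions are semialgebraic, so their restrictions to a line consist of finitely many analytic pieces. It thus suffices to check continuous differentiability and to bound second derivatives on the pieces.

Let $\psi(y)=\langle v_t,y\rangle-\theta\|y\|$. The gradient $\nabla Q_t=y-\psi_+\nabla\psi$, extended by 0 at the origin, is continuous. Where $\psi\le0$, we have $Q_t=\frac12\|y\|^2$. Where $\psi>0$,

$$\nabla^2Q_t=I-\nabla\psi\nabla\psi^T+\frac{\theta\psi}{\|y\|}\Big(I-\frac{yy^T}{\|y\|^2}\Big),$$

with $\|\nabla\psi\|^2\le1-\theta^2$ and $\psi\le\|y\|$. So $Q_t$ is convex and 2-smooth. Directly from the definition,

$$Q_t(y)\ge\tfrac12\big(\|y\|^2-\langle v_t,y\rangle^2\big)\ge0,\qquad Q_t(bv_t)\le\theta b^2\quad(b\ge0).\tag{5}$$

Thus $B_t$ is nonnegative, convex and 2-smooth, while $A_t$ is nonnegative, convex and 1-smooth. The link $\ell_t$ is convex, being a maximum of convex functions, and

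$$A_t/2\le\ell_t\le A_t/2+B_t.\tag{6}$$

The maximum is attained at $\sigma=1$ if $A_t\le B_t$, and at $\sigma=B_t/A_t$ otherwise. With this $\sigma$,

$$\nabla\ell_t=\sigma\nabla B_t+\tfrac{1-\sigma^2}2\nabla A_t.$$

This expression is continuous, including where $A_t=B_t=0$, since both gradients vanish there. On pieces where $A_t\le B_t$, we have $\ell_t=B_t$. Where $A_t>B_t$, derivatives along a unit direction satisfy $|B_t'|\le2\sqrt{B_t}$ and $|A_t'|\le\sqrt{2A_t}$, so

$$\ell_t''=\sigma B_t''+\frac{1-\sigma^2}2A_t''+\frac{(B_t'-\sigma A_t')^2}{A_t}\le2+\frac12+(2+\sqrt2)^2<15.$$

Each segment occurs in at most two of $A_0/2,\ell_1,\dots,\ell_{2T-1}$. Hence $F$ is $\mu$-strongly convex, with smoothness constant at most $\frac{30}{32}L+\mu\le L$.

*Step 2: Closed walls hide later directions.* For $1\le t\le T$, obtain $F_t$ from $F$ by two replacements. Replace $\ell_t$ by $Q_t(x^{(t)})+\frac12\|x^{(t+1)}\|^2$. For every $i>t$, replace $\ell_i$ by $\frac12\|x^{(i)}\|^2+\frac12\|x^{(i+1)}\|^2$. Then $F_t$ depends only on $v_1,\dots,v_t$.

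We claim that $F$ and $F_t$ have the same value and gradient at every $x$ satisfying

$$a_t^2\le\big(1-\tfrac\delta2\big)\|x^{(t)}\|^2,\qquad |a_i|\le\theta\|x^{(i)}\|\quad(i>t).\tag{7}$$

For $i>t$, the value and gradient of $Q_i$ at $x^{(i)}$ are those of $\frac12\|\cdot\|^2$. Together with (5), this gives for all $t\le i<2T$

$$B_i\ge\tfrac\delta4\|x^{(i)}\|^2+\tfrac12\|x^{(i+1)}\|^2\ge\beta a_i^2+\beta\nu^2a_{i+1}^2\ge A_i.$$

So $\sigma=1$ in all these links, which proves the claim.

*Step 3: Stale blocks keep the walls closed.* Let $r_0=0$. Let $r_t$ be the first $k>r_{t-1}$ at which fewer than $s$ blocks satisfy $k-\tau_{k,j}\le r_{t-1}$. Each gap $r_t-r_{t-1}$ has the law of $W_s$. Among the first $T$ gaps, the expected number shorter than $g$ is at most $T/4$. By Markov's inequality,

$$\Pr(r_T\ge N)\ge\tfrac12.\tag{8}$$

Fix the delays and the algorithm's random seed, and suppose $r_T\ge N$. Consider an auxiliary run of at most $N-1$ reads, in which read $k$ is answered using $F_t$ whenever $r_{t-1}\le k<r_t$. Any published vector or output that this run leaves undefined is set to 0.

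In the auxiliary run, $x_k$ depends only on $v_1,\dots,v_t$ whenever $k\le r_t$. For a read $k\in[r_{t-1},r_t)$, call block $j$ *stale* if $k-\tau_{k,j}\le r_{t-1}$. At least $s$ blocks are stale. Moreover:

- the stale part of $\hat x_k^{(t)}$, padded with zeros, is independent of $v_t$;
- $\hat x_k^{(i)}$ is independent of $v_i$ for $i>t$;
- segment $i$ of the output is independent of $v_i$ for $i>T$.

If $y$ is independent of $v_i$, Hoeffding's inequality gives $\Pr(|\langle v_i,y\rangle|>\theta\|y\|)\le2e^{-mD\theta^2/2}$. The list contains at most $2TN$ pairs $(v_i,y)$ over the whole run. By (4), with probability at least $\frac78$ all of them satisfy $|\langle v_i,y\rangle|\le\theta\|y\|$. Call this the *good event*.

On the good event, split $\hat x_k^{(t)}$ into its stale part $y$ and its remaining part $y'$. The restriction of $v_t$ to the blocks that are not stale has norm at most $\sqrt{1-\delta}$. Therefore

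$$|\langle v_t,\hat x_k^{(t)}\rangle|\le\theta\|y\|+\sqrt{1-\delta}\,\|y'\|\le\sqrt{1-\delta+\theta^2}\,\|\hat x_k^{(t)}\|.$$

As $\theta^2\le\delta/2$, every auxiliary read satisfies (7). By Step 2 and induction on $k$, the real and auxiliary runs coincide. If the real run stops after fewer than $N$ reads, its output consequently satisfies

$$|\langle v_i,\bar x^{(i)}\rangle|\le\theta\|\bar x^{(i)}\|\qquad(i>T).\tag{9}$$

*Step 4: Such an output is inaccurate.* Consider the quadratic

$$F^\circ(x)=\frac L{64}\sum_{t=0}^{2T-1}A_t+\frac\mu2\|x\|^2.$$

By (6), $F^\circ\le F$. Since $\mu=\frac{\beta L}{64}(\nu^2-1)$, the minimizer of $F^\circ$ is $x^\circ=(b_tv_t)_{t=1}^{2T}$, where

$$b_0=1,\qquad b_{t-1}+b_{t+1}=2\nu b_t\quad(1\le t\le2T),\qquad b_{2T+1}=b_{2T}/\nu.$$

The solution is $b_t=\rho_1\cdots\rho_t$, with $\rho_{2T+1}=1/\nu$ and $\rho_t=1/(2\nu-\rho_{t+1})$. Put $q_0=\nu-\sqrt{\nu^2-1}$, so that $q\le q_0\le1/\nu$. The increasing map $\rho\mapsto1/(2\nu-\rho)$ fixes $q_0$ and maps $[q_0,1]$ into itself. Hence $q\le\rho_t\le1$ for all $t$, and

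$$\sum_{t=T+1}^{2T}b_t^2\ge q^{2T}\sum_{t=1}^Tb_t^2\ge\tfrac12q^{2T}\|x^\circ\|^2.$$

Under (9), $\|\bar x^{(t)}-b_tv_t\|^2\ge(1-\theta^2)b_t^2\ge\frac12b_t^2$ for $t>T$. Thus $\|\bar x-x^\circ\|\ge\frac12q^T\|x^\circ\|$.

On the other hand, (5) and (6) give

$$\frac\mu2\|x^*-x^\circ\|^2\le F^\circ(x^*)-F^\circ(x^\circ)\le F(x^\circ)-F^\circ(x^\circ)\le\frac{L\theta}{16}\|x^\circ\|^2.$$

Since $\kappa\theta\le\epsilon$, we get $\|x^*-x^\circ\|\le\frac14q^T\|x^\circ\|$. In particular $x^*\ne0$, and

$$\|\bar x-x^*\|^2\ge\tfrac1{16}q^{2T}\|x^\circ\|^2\ge\tfrac1{25}q^{2T}\|x^*\|^2\ge8\epsilon\|x^*\|^2.$$

For an $\epsilon$-accurate algorithm, an error this large has probability at most $\frac18$. Combining this with (8) and the good event, the algorithm stops after fewer than $N$ reads with probability at most $\frac12+\frac18+\frac18$. For some choice of $v_1,\dots,v_{2T}$, its expected number of reads is therefore at least $N/4\ge gT/8$. □

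Choosing a law with a few very stale blocks now matches Corollary 4.2.

**Corollary 4.4** *Under Assumptions 1–4 and for $\epsilon\le10^{-6}$, the minimax cost over admissible delay laws is $\Theta(\mathcal N)$. If the delays within each read must also be independent, the lower bound remains valid with $m$ replaced, in the definition of $\chi$, by $\max\{1,m/(8\log(4m\bar\tau))\}$.*

**Proof:** Let $\chi'=\max\{1,10^{-6}\chi\}$ and $H=\lfloor\bar\tau\chi'/2\rfloor\le\tau$.

For the first claim, take $s=\lceil m/\chi'\rceil\le2m/\chi'$. In each read, give delay $H$ to a uniformly random set of $s$ blocks and delay 0 to the others. The mean delay is $sH/m\le\bar\tau$, and $W_s=H+1$.

For the second claim, use the modified $\chi$. Independently give each block delay $H$ with probability $1/\chi'$, and delay 0 otherwise. Take $s=\lceil m/(2\chi')\rceil$. If $\chi'=1$, then $W_s=H+1$. Otherwise, by the Chernoff bound, a read selects fewer than $s$ blocks with probability at most $e^{-m/(8\chi')}\le1/(4m\bar\tau)$. Since $H\le m\bar\tau$, a union bound gives $\Pr(W_s\ge H+1)\ge\frac34$.

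In both cases Theorem 4.3 applies with $g=H+1\ge\bar\tau\chi'/2$ and $\delta\ge1/(2\chi')$. We have

$$\Big(1+\frac{32}{\sqrt{\delta\kappa}}\Big)^2\le2+\frac{4096\chi'}\kappa\le18+\frac{0.0041}\epsilon\le\frac1{200\epsilon}.$$

So $T\ge1$, and the floor loses at most a factor 2. Finally, $\log(1/(200\epsilon))\ge\frac12\log(1/\epsilon)$ and $\log(1+32/\sqrt{\delta\kappa})\le46\log(1+\sqrt{\chi/\kappa})$. Hence $gT=\Omega(\mathcal N)$. □

**Remarks:** (1) If $\tau/\bar\tau\le\min\{m,\kappa\}$, the complexity is $\Theta(\sqrt{\bar\tau\tau\kappa}\log(1/\epsilon))$. The effective delay is then the geometric mean of the average and the maximum. Unlike in the atomic case, no rule for discarding or reweighting stale gradients can remove the maximum.

(2) The parameter $\bar\tau$ bounds the mean delay of one block. The oldest block of a read can be much older, so $\bar\tau$ should not in general be identified with the number of workers.

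## 5 Examples

Theorem 4.3 also applies to individual delay laws. If $\delta\kappa\ge1$ and $\epsilon\le10^{-6}$, then $T\ge1$, because $33^2\le1/(200\epsilon)$. The lower bound becomes

$$\Omega\big(g\sqrt{\delta\kappa}\log(1/\epsilon)\big).\tag{10}$$

First, we consider uniform delays.

**Corollary 5.1** *Let all $\tau_{k,j}$ be independent and uniform on $\{0,\dots,\tau\}$, with $\tau\ge1$. Under Assumptions 1–2 and for $\epsilon\le10^{-6}$, the optimal cost with observed delays is*

- *$\mathcal O(\tau^{m/(m+1)}\sqrt\kappa\log(1/\epsilon))$ for every $m$;*
- *$\Omega(\tau^{m/(m+1)}\sqrt{\kappa/m}\log(1/\epsilon))$ if $m\le\kappa$;*
- *$\Theta(\tau\sqrt\kappa\log(1/\epsilon))$ if $m\ge\log_2(\tau+1)$.*

**Proof:** Put $U=(\tau+1)^{m/(m+1)}$. Suppose one vector is published repeatedly. From read $\lceil U\rceil$ onward, each read is entirely fresh with probability at least $(U/(\tau+1))^m=1/U$. So an exact gradient costs $\mathcal O(U)$ reads in expectation. Restarted accelerated gradient descent needs $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ exact gradients [Nesterov, 2004], which gives the upper bound.

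For $s=1$ and $g=U/2$,

$$\Pr(W_1<g)\le\sum_{1\le k<g}\Big(\frac k{\tau+1}\Big)^m\le\frac{g^{m+1}}{(\tau+1)^m}\le\frac14.$$

The second claim follows from (10).

For the third, take $s=\lceil m/2\rceil$ and $g=(\tau+1)/16$. A read $k<g$ has at least $m/2$ delays below $k$ with probability at most $2^m16^{-m/2}=2^{-m}$. Thus $\Pr(W_s<g)\le g2^{-m}\le\frac14$, and (10) applies with $\delta\ge\frac12$. □

**Remark:** Following [Meng *et al.*, 2016], suppose $\tau\propto P$ and reads complete $P$ times faster than with one worker. For fixed $m\le\kappa$, the optimal speedup over sequential accelerated gradient descent is then $\Theta(P^{1/(m+1)})$. This is a square root for atomic reads and a cube root for two blocks. Their theorem assumes sparse data and atomic reads. Corollary 5.1 shows that no algorithm keeps its $\sqrt\tau$ dependence when both assumptions are dropped.

Second, we show that the obstruction does not require large blocks.

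**Corollary 5.2** *Suppose that every coordinate has its own delay, and that all delays are independent with a common bounded law. Let $g\ge1$ be an integer with $\pi=\Pr(\tau_{k,j}\ge g)\ge2/\kappa$. Under Assumptions 1–2 and for $\epsilon\le10^{-6}$, every algorithm that is $\epsilon$-accurate in all dimensions has cost $\Omega(g\sqrt{\pi\kappa}\log(1/\epsilon))$.*

**Proof:** Repeat the proof of Theorem 4.3 with $D=1$, where $m$ now denotes the length of a segment, and take $s=\lceil\pi m/2\rceil$. In Step 3, define $r_t$ by counting only the coordinates of segment $t$. This is the only segment whose staleness is used during $[r_{t-1},r_t)$.

As $m\to\infty$, the law of large numbers shows that each gap is at least $g$ with probability tending to 1. Meanwhile $T$, $N$ and $1/\theta$ stay bounded, so (4) holds for large $m$. Now apply (10) with $\delta\ge\pi/2$. □

## 6 Conclusions

We determined, up to constants, the dimension-free minimax cost of smooth strongly convex optimization with lock-free reads under Assumptions 1–4. Acceleration weakens gradually as $\chi$ grows, and it gives no worst-case benefit once $\chi\ge\kappa$.

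Our hard functions are dense, non-quadratic and high-dimensional, so better rates may hold for sparse data, for quadratics, or in low dimension. We have also not determined the optimal cost for every individual delay law, and we do not know whether Theorem 4.3, optimized over $s$, is always tight.
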